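\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{\LARGE \bf A Short Convergence Proof for Over-the-Air Control of Generic Formations with Collision Avoidance under Independent Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary convergence proof for the over-the-air formation controller with collision avoidance of Epp, Molinari and Raisch.
The communication graphs are strongly connected, no agent starts in danger of collision, and the channel coefficients are independent and identically distributed or have uniformly positive normalized values.
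We show that, almost surely and along every solution defined for all time, the velocities tend to zero unless the desired formation lies in an explicit set of measure zero.
For every formation, the distance travelled between two updates tends to zero.
The original theorem makes no exception for any well-posed formation, and in that form it is false: we construct one for which the velocities are unbounded, even over an ideal channel.
\end{abstract}

\section{Introduction}
Robots that share a radio channel can put interference to use.
If they all transmit at once, each receiver obtains, after a normalization, a weighted average of its neighbors' messages.
This is the operation that a consensus protocol needs, and Molinari and Raisch~\cite{mr} built a formation controller on it.

Epp, Molinari and Raisch~\cite{emr} added collision avoidance.
Their controller combines a repulsive potential with a rule that we call \emph{catching up}: an agent that gets out of danger moves so as to reach its reference by the next update.
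Their main result, \cite[Theorem~1]{emr}, states that all velocities tend to zero if the graphs are strongly connected, the formation is well-posed and no agent starts in danger.
The proof goes through irreducible and primitive matrices and Wolfowitz's theorem~\cite{wolfowitz}.
It then replaces the references by their limits and infers from the decrease of a Lyapunov function that the agents stop.
We know of no other proof.
The sequel~\cite{emr2} treats heterogeneous agents and leaves collision avoidance open.

Our proof has two short steps.
A counting argument shows that the jumps of the references are summable, and an energy estimate shows that the force on each agent tends to zero.
No matrix theory and no limit system are needed.
The only obstacle is that catching up has an unbounded gain, and one observation removes it: \emph{an agent that is catching up repels nobody}, so its speed does not affect the repulsive forces.

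We do not prove the theorem of~\cite{emr} word for word, because it is false as written.
Catching up can produce unbounded velocities for a well-posed formation, even over an ideal channel.
Under the graph and initial conditions above, we prove the original conclusion for all formations outside a null set.
For every formation, we prove that the distance travelled per update interval tends to zero.
Both results hold almost surely, for solutions defined for all time, under a channel assumption that includes the i.i.d.\ model which~\cite{emr} adopts from~\cite{max}.
For arbitrary positive channel coefficients, convergence can fail as well.

The recursion for the broadcast values is from~\cite{emr}, and our energy is their Lyapunov function with the current references in place of the limits.
The counting argument is classical, see~\cite{bhot}, and~\cite{tj} for random networks.
Summable perturbations of descent methods are treated in~\cite{bt}, and trajectories along which each coordinate decreases an energy in~\cite{hgf}.
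Our passage from an integrable force to a vanishing one is a one-sided Barb\u{a}lat argument, cf.~\cite{kc}.
What we add is the estimate~\eqref{eq:key}, the exceptional set and the counterexamples.

Sections~\ref{sec:notation}--\ref{sec:ctrl} recall the model.
Section~\ref{sec:conv} contains the theorem and its proof.
Section~\ref{sec:ex} gives the counterexamples, on which the proof does not depend, and Section~\ref{sec:concl} concludes.

\section{Notation}\label{sec:notation}
We write $\norm{\cdot}$ for the Euclidean norm, $\E$ for expectation and $\N_0=\{0,1,\dots\}$.
Dropping the agent index stacks vectors, so $p=[p_1^T,\dots,p_n^T]^T\in\R^{2n}$.
The limit of $x$ from the right at $t$ is $x(t^+)$.
A directed graph is \emph{strongly connected} if an arc leaves every nonempty proper subset of its nodes.

\section{Preliminaries}\label{sec:pre}
Agents $i\in\mathcal N=\{1,\dots,n\}$ have positions $p_i\in\R^2$ and dynamics $\dot p_i=u_i$.
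They communicate at times $0=t_0<t_1<\dots$ with
\begin{equation}\label{eq:times}
0<\underline\Delta\le t_{k+1}-t_k\le\bar\Delta<\infty .
\end{equation}
The desired formation is given by displacements $d_i\in\R^2$ from a centroid on which the agents must agree.

Fix radii $0<\delta_s<\delta_c$.
The collision-free configurations form the open set
\[
\Omega=\{p\in\R^{2n}\mid \norm{p_i-p_j}>\delta_s\text{ for all }i\ne j\}.
\]
Agent $i$ is \emph{in danger} if $\norm{p_i-p_j}\le\delta_c$ for some $j\ne i$.
The formation is \emph{well-posed} if $\norm{d_i-d_j}>\delta_c$ for all $i\neq j$.

\section{Communication Model}\label{sec:comm}
At time $t_k$, agent $i$ hears the agents in a set $\mathcal N_i(k)$ that contains $i$.
The graph $\mathcal G(t_k)$ has an arc from $j$ to $i$ whenever $j\in\mathcal N_i(k)$.
Each agent $j$ broadcasts a value $\mu_j(t_k)\in\R^2$, and agent $i$ obtains
\begin{equation}\label{eq:zeta}
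\zeta_i(t_k)=\sum_{j\in\mathcal N_i(k)}h_{ij}(k)\,\mu_j(t_k).
\end{equation}
Here $h_{ij}(k)=\xi_{ij}(k)/\sum_{l\in\mathcal N_i(k)}\xi_{il}(k)$, and the $\xi_{ij}(k)>0$ are the channel coefficients.

\begin{assumption}\label{ass}
There are independent random variables $\varepsilon_k\in[0,1]$, $k\in\N_0$, with $\inf_k\E\,\varepsilon_k>0$, such that $h_{ij}(k)\ge\varepsilon_k$ for all $i$ and all $j\in\mathcal N_i(k)$.
\end{assumption}

\begin{remark}
For the law of the coefficients, \cite{emr} refers to~\cite{max}, where they are i.i.d.
Then Assumption~\ref{ass} holds with $\varepsilon_k=\min_{i,j}\xi_{ij}(k)/(n\max_{i,j}\xi_{ij}(k))$, whatever their distribution.
This includes the uniform distribution simulated in~\cite{emr}.
Deterministic weights $h_{ij}(k)\ge\varepsilon>0$ are covered by $\varepsilon_k=\varepsilon$, and for them ``almost surely'' below means ``always''.
\end{remark}

\section{Control Strategy}\label{sec:ctrl}
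We restate the controller of~\cite{emr}.
Agent $i$ stores a reference $\vartheta_i\in\R^2$, which is constant on each interval $(t_k,t_{k+1}]$, with $\vartheta_i(0)=p_i(0)$.

\subsection{Flow Dynamics}
The potential is $\rho(p)=\sum_{i<j}\varphi(\norm{p_i-p_j})$, where
\[
\varphi(l)=\frac{\delta_c(\delta_c-\delta_s)^2}{l-\delta_s}+\frac{l^2}{2}-\frac{3\delta_c^2}{2}+\delta_c\delta_s
\]
for $\delta_s<l\le\delta_c$, and $\varphi(l)=0$ for $l>\delta_c$.
We have $\varphi(\delta_c)=\varphi'(\delta_c)=0$, and $\varphi''\ge1$ on $(\delta_s,\delta_c)$.
Hence $\varphi\ge0$, $\varphi'\le 0$, and $\varphi'$ is locally Lipschitz on $(\delta_s,\infty)$.
Also $\varphi(l)\to\infty$ as $l\downarrow\delta_s$.

With $g(v)=-\varphi'(\norm v)\,v/\norm v$ and a gain $a>0$, the \emph{repulsion} and the \emph{force} on agent $i$ are
\begin{align}
r_i(p)&=-\frac{\partial\rho}{\partial p_i}=\sum_{j\ne i}g(p_i-p_j),\label{eq:r}\\
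f_i&=r_i(p)-a(p_i-\vartheta_i).\label{eq:f}
\end{align}
Agent $i$ is \emph{catching up} at $t\in(t_k,t_{k+1}]$ if it is not in danger at $t$ but was in danger at some time in $[t_k,t)$.
Let $\tau$ be the last such time.
The input is
\begin{equation}\label{eq:u}
u_i(t)=\begin{cases}
-\dfrac{p_i(\tau)-\vartheta_i(t)}{t_{k+1}-\tau}&\text{if $i$ is catching up,}\\[2mm]
f_i(t)&\text{otherwise.}
\end{cases}
\end{equation}
The second line merges two cases of~\cite{emr}, since $r_i=0$ for an agent that is not in danger.

An agent that is catching up moves at constant velocity, timed to reach $\vartheta_i$ at $t_{k+1}$.
For $t<t_{k+1}$ its input thus equals $-(p_i(t)-\vartheta_i)/(t_{k+1}-t)=f_i/(a(t_{k+1}-t))$.
Between updates, every agent therefore obeys
\begin{equation}\label{eq:gain}
u_i=c_i(t)f_i,\qquad c_i(t)\ge c:=\min\{1,1/(a\bar\Delta)\},
\end{equation}
with $c_i(t)=1$ unless it is catching up.

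\subsection{Jump Dynamics}
At $t_k$, agent $i$ broadcasts
\begin{equation}\label{eq:mu}
\mu_i(t_k)=\begin{cases}
\vartheta_i(t_k)-d_i&\text{if it is in danger,}\\
p_i(t_k)-d_i&\text{otherwise,}
\end{cases}
\end{equation}
and then sets
\begin{equation}\label{eq:jump}
\vartheta_i(t_k^+)=d_i+\zeta_i(t_k).
\end{equation}
A \emph{solution} is a locally absolutely continuous $p:[0,\infty)\to\R^{2n}$ with $\dot p=u$ almost everywhere, where $\vartheta$ follows~\eqref{eq:jump}.
Like~\cite{emr}, we analyze solutions and do not address their existence.

\section{Convergence}\label{sec:conv}
\begin{definition}[\cite{emr}]
A solution is \emph{convergent} if all velocities $u_i(t)$ tend to $0$ as $t\to\infty$.
\end{definition}

\begin{definition}
Let $Z$ be the set of $q\in\Omega$ with $\norm{q_i-q_j}=\delta_c$ for some $i\ne j$.
The set of \emph{exceptional} formations is
\[
\mathcal E=\{q-r(q)/a\mid q\in Z\}.
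\]
\end{definition}

In words, a formation is exceptional if it admits a balance of forces with two agents at distance exactly $\delta_c$.
The set $Z$ lies in finitely many hypersurfaces, and locally Lipschitz maps between subsets of $\R^{2n}$ send null sets to null sets \cite[Lemma~7.25]{rudin}.
So $\mathcal E$ has Lebesgue measure zero.

\begin{theorem}\label{thm}
Let all $\mathcal G(t_k)$ be strongly connected, let Assumption~\ref{ass} hold, and let no agent be in danger at $t=0$.
Almost surely, every solution has the following properties.
\begin{enumerate}
\item[(i)] For every $d$, no collision occurs, the $\vartheta_i(t)-d_i$ have a common limit, $f(t)\to0$, and
\[
\lim_{k\to\infty}\int_{t_k}^{t_{k+1}}\norm{\dot p_i}\,dt=0\quad\text{for all }i.
\]
\item[(ii)] If $d\notin\mathcal E$, the solution is convergent.
\end{enumerate}
\end{theorem}

We work under the hypotheses of the theorem and treat first the references, then the force.
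Let $b_k=\norm{\vartheta(t_k^+)-\vartheta(t_k)}$.

\begin{proposition}\label{prop:ref}
Almost surely, for every solution, $\sum_kb_k<\infty$ and all $\vartheta_i(t)-d_i$ tend to one point $\bar p^*\in\R^2$.
\end{proposition}
\begin{proof}
If agent $i$ is never in danger during $[t_k,t_{k+1}]$, then solving $\dot p_i=-a(p_i-\vartheta_i)$ gives
\[
\mu_i(t_{k+1})=\lambda\mu_i(t_k)+(1-\lambda)\zeta_i(t_k)
\]
with $\lambda=e^{-a(t_{k+1}-t_k)}$.
Otherwise, at $t_{k+1}$ it is either in danger or at its reference, and the same formula holds with $\lambda=0$.
So $\mu_i(t_{k+1})$ is a convex combination of the $\mu_j(t_k)$ in which each $j\in\mathcal N_i(k)$ has weight at least $\gamma_k:=(1-e^{-a\underline\Delta})\varepsilon_k$.

Fix a coordinate of the plane, and let $J_k=[m_k,m_k+\sigma_k]$ be the smallest interval containing that coordinate of all $\mu_j(t_k)$.
These intervals are nested.
At time $t_{k+l}$, at least $\min\{l+1,n\}$ agents have a value of at least $m_k+\gamma_k\cdots\gamma_{k+l-1}\sigma_k$.
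This is clear for $l=0$.
It passes from $l$ to $l+1$ because each of these agents hears itself and, unless they are all of $\mathcal N$, a further agent hears one of them.
Taking $l=n$ gives
\begin{equation}\label{eq:contract}
\sigma_{k+n}\le(1-\gamma_k\cdots\gamma_{k+n-1})\,\sigma_k .
\end{equation}

Let $\Pi_m$ be the product of the factors in~\eqref{eq:contract} for $k=0,n,\dots,(m-1)n$.
By independence, $\E\,\Pi_m\le(1-\gamma^n)^m$, where $\gamma=\inf_k\E\,\gamma_k>0$.
Thus $\sum_m\Pi_m<\infty$ almost surely, and on this event $\sum_k\sigma_k\le n\sigma_0\sum_m\Pi_m<\infty$ for every solution.
The chosen coordinates of all $\zeta_i(t_k)$ and $\zeta_i(t_{k+1})$ lie in $J_k$, so both claims follow from~\eqref{eq:jump}.
\end{proof}

\begin{proposition}\label{prop:force}
If $\sum_kb_k<\infty$, then $p$ stays in a compact subset of $\Omega$, $f(t)\to0$, and $\int_{t_k}^{t_{k+1}}\norm{\dot p_i}dt\to0$ for all $i$.
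\end{proposition}
\begin{proof}
Derivatives are taken almost everywhere between updates.
Let $W=\frac a2\norm{p-\vartheta}^2+\rho(p)$, so that $f=-\partial W/\partial p$.
As long as $p\in\Omega$, \eqref{eq:gain} gives
\begin{equation}\label{eq:W}
\dot W=-\sum_ic_i\norm{f_i}^2\le-c\norm f^2 .
\end{equation}
At $t_k$, the triangle inequality shows that $\sqrt W$ changes by at most $\sqrt{a/2}\,b_k$.
Hence $W$ is bounded.
Since $\vartheta$ is bounded and $\varphi$ blows up at $\delta_s$, the trajectory stays in a compact subset of $\Omega$, and $f$ is bounded.
The jumps of $W$ and $\norm f^2$ at $t_k$ are therefore at most $Cb_k$ for some constant $C$.
Integrating~\eqref{eq:W} now gives $\int_0^\infty\norm f^2dt<\infty$.

Next, consider a term $g(p_i-p_j)$ of~\eqref{eq:r} at a time $t$.
If $\norm{p_i-p_j}>\delta_c$, it vanishes near $t$.
If not, both agents are in danger, so $\dot p_i-\dot p_j=f_i-f_j$.
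As $g$ is Lipschitz on compact subsets of $\{\norm v>\delta_s\}$, there is a constant $L$ with
\begin{equation}\label{eq:key}
\norm{\dot r}\le L\norm f .
\end{equation}
By~\eqref{eq:f} and~\eqref{eq:gain}, $\dot f_i=\dot r_i-ac_if_i$.
The unbounded gain $c_i$ can thus only reduce $\norm{f_i}$, and $\frac{d}{dt}\norm f^2\le2L\norm f^2$.
For $s\le t$ it follows that
\[
\norm{f(t)}^2\le\norm{f(s)}^2+2L\int_s^\infty\norm f^2+C\sum_{k:\,t_k\ge s}b_k .
\]
Since $\norm f^2$ is integrable, the right-hand side tends to $0$ along some sequence $s\to\infty$.
Hence $f(t)\to0$.

The formula for $\dot f_i$ also gives $\frac{d}{dt}\norm{f_i}\le L\norm f-a\norm{\dot p_i}$.
(Where $f_i=0$, both $\dot p_i$ and the derivative vanish.)
Integration yields
\[
a\int_{t_k}^{t_{k+1}}\norm{\dot p_i}dt\le(1+L\bar\Delta)\sup_{t>t_k}\norm{f(t)}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
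The two propositions give (i).
If catching up occurs in only finitely many intervals, then eventually $u=f\to0$.
Otherwise there are times $\tau\to\infty$ at which an agent gets out of danger, and $p(\tau)\in Z$ by continuity.
By compactness these configurations accumulate at some $q\in Z$.
Since $f\to0$ and $\vartheta_i\to\bar p^*+d_i$,
\[
r_i(q)=a(q_i-\bar p^*-d_i)\quad\text{for all }i.
\]
Translating all $q_i$ by $-\bar p^*$ preserves $Z$ and $r$, so $d\in\mathcal E$.
This proves (ii).
\end{proof}

\begin{remark}
By (i), for every $d$, the velocity $u_i$ tends to zero along the times at which agent $i$ is not catching up.
In particular, a solution that approaches a well-posed desired formation is convergent even if $d\in\mathcal E$, because eventually no agent is in danger.
\end{remark}

\section{Counterexamples}\label{sec:ex}
Both examples have a well-posed formation, a fixed strongly connected graph and no agent in danger at $t=0$.

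\subsection{An Exceptional Formation}\label{sec:exA}
We show that the condition $d\notin\mathcal E$ cannot be dropped, even if all $\xi_{ij}(k)$ equal $1$.
Two agents block each other, and two more graze their danger zones just before every update.

Take $a=1$, $\delta_s=4$ and $\delta_c=8$, as in the simulations of~\cite{emr}.
Let $d_1=-d_2=(-23,0)$ and $d_3=-d_4=(3,8)$.
We construct a solution of the form
\[
p_1=-p_2=(3+w,0),\qquad p_3=-p_4=(3+z,8)
\]
with $w(0)=2$ and $z(0)=25$.
Four more agents $1',\dots,4'$ copy these displacements and positions, shifted by $(0,100)$.
Agents $1,2,1',2'$ hear everyone.
Agent $3$ hears $\{1,2,3,4,4'\}$, agent $4$ hears $\{1,2,4,3,3'\}$, and the same holds with primed and unprimed agents exchanged.
By symmetry, $\zeta_1=\zeta_2=0$ and $\zeta_3=-\zeta_4=-\mu_3/5$ at every update, and likewise in the copy.

Agents $3$ and $4$ are never closer than $8$ to another agent, so they neither exert nor feel repulsion.
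As long as agents $1$ and $2$ do not catch up,
\[
\dot w=-\varphi'(6+2w)-26-w .
\]
From $\varphi'(6)=-26$ and the properties of $\varphi$, we get $-28\le\dot w\le-3w$ for $w\in[0,2]$, and $w=0$ is an equilibrium.
Hence $0<w\le2e^{-3t}$.
Agents $1$ and $2$ endanger each other from some time before $\ln4$ on, permanently.
No other agent comes within distance $8$ of them before $\ln 4$, as we see next, so they never catch up.

Let $z_k=25(-1/5)^k$, and suppose inductively that $t_k\ge k\ln4$ and $z(t_k)=z_k$.
For $t\ge t_k$,
\[
0<w(t)\le2\cdot64^{-k}<|z_{k+1}|/2 .
\]
The variable $z$ will stay in $[-5,25]$, so agent $3$ is in danger exactly when $z=w$.
It is not in danger at $t_k$, and until it is,
\[
z(t)=z_{k+1}\bigl(1-6e^{-(t-t_k)}\bigr).
\]
The bracket increases from $-5$ and passes $-\frac12$ and $\frac12$ at $t-t_k=\ln4$ and $\ln12$.
So there is a first time $\tau$ with $z(\tau)=w(\tau)$, and $\tau-t_k\in(\ln4,\ln12)$.
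Set
\[
t_{k+1}=\tau+\frac{|z_{k+1}|}{100+2k}.
\]
After $\tau$, agent $3$ catches up with speed
\[
\frac{|z_{k+1}-w(\tau)|}{t_{k+1}-\tau}\ge50+k .
\]
This exceeds $|\dot w|$, so it is not in danger again in $(\tau,t_{k+1}]$, and $z(t_{k+1})=z_{k+1}$.
The induction is complete.

The update times satisfy~\eqref{eq:times} with $\underline\Delta=\ln4$ and $\bar\Delta=1+\ln12$.
The solution is piecewise smooth, and $\limsup_{t\to\infty}\norm{\dot p_3(t)}=\infty$.
This contradicts \cite[Theorem~1]{emr} as stated.

\subsection{Vanishing Weights}
Mere positivity of the coefficients cannot replace Assumption~\ref{ass}.
Take three agents on the complete graph, with $\norm{d_i-d_j}>\delta_c+2$ for $i\neq j$ and initial offsets $p_i-d_i$ equal to $(1,0)$, $(-1,0)$ and $(0,0)$.
At $t_k$, each agent gives weight $1-2\eta_k$ to one favored agent and $\eta_k=2^{-k-5}$ to each of the other two.
Agents $1$ and $2$ favor themselves.
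Agent $3$ favors agent $1$ for even $k$ and agent $2$ for odd $k$.

All offsets stay in $[-1,1]\times\{0\}$, so no agent is ever in danger.
Each $\zeta_i(t_k)$ is within $4\eta_k\le\frac18$ of the favored broadcast.
Agents $1$ and $2$ thus move by at most $\sum_k4\eta_k=\frac14$ in total.
The first coordinate of $\zeta_3(t_k)$ is therefore alternately at least $\frac58$ and at most $-\frac58$.
So $u_3$ jumps by at least $5a/4$ at every $t_k$, $k\ge1$, and cannot tend to zero.
This happens for an open set of formations and for any update times.

\section{Conclusion}\label{sec:concl}
With strongly connected graphs, a danger-free start and Assumption~\ref{ass}, the solutions of the controller of~\cite{emr} are almost surely convergent for every formation outside a null set.
The proof needs only the contraction~\eqref{eq:contract}, the energy inequality~\eqref{eq:W} and the bound~\eqref{eq:key}.
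Neither the channel assumption nor the exceptional set can simply be removed.
As in~\cite{emr}, convergence does not mean that the desired formation is reached.

The example of Section~\ref{sec:exA} uses constant channel coefficients and update times tuned to the trajectory.
We have not determined whether exceptional formations are almost surely convergent when the fading has a continuous distribution and the update times are fixed in advance.

\begin{thebibliography}{11}

\bibitem{mr}
F.~Molinari and J.~Raisch, ``Efficient consensus-based formation control with discrete-time broadcast updates,'' in {\em Proc. 58th IEEE Conference on Decision and Control}, pp.~4172--4177, 2019.

\bibitem{emr}
M.~Epp, F.~Molinari, and J.~Raisch, ``Exploiting over-the-air consensus for collision avoidance and formation control in multi-agent systems,'' arXiv:2403.14386, 2024.

\bibitem{wolfowitz}
J.~Wolfowitz, ``Products of indecomposable, aperiodic, stochastic matrices,'' {\em Proceedings of the American Mathematical Society}, vol.~14, no.~5, pp.~733--737, 1963.

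\bibitem{emr2}
M.~Epp, F.~Molinari, and J.~Raisch, ``Over-the-air consensus-based formation control of heterogeneous agents: Communication-rate and geometry-aware convergence guarantees,'' arXiv:2603.10245, 2026.

\bibitem{max}
F.~Molinari, N.~Agrawal, S.~Sta\'nczak, and J.~Raisch, ``Max-consensus over fading wireless channels,'' {\em IEEE Transactions on Control of Network Systems}, vol.~8, no.~2, pp.~791--802, 2021.

\bibitem{bhot}
V.~D. Blondel, J.~M. Hendrickx, A.~Olshevsky, and J.~N. Tsitsiklis, ``Convergence in multiagent coordination, consensus, and flocking,'' in {\em Proc. 44th IEEE Conference on Decision and Control}, 2005.

\bibitem{tj}
A.~Tahbaz-Salehi and A.~Jadbabaie, ``A necessary and sufficient condition for consensus over random networks,'' {\em IEEE Transactions on Automatic Control}, vol.~53, pp.~791--795, 2008.

\bibitem{bt}
D.~P. Bertsekas and J.~N. Tsitsiklis, ``Gradient convergence in gradient methods with errors,'' {\em SIAM Journal on Optimization}, vol.~10, no.~3, pp.~627--642, 2000.

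\bibitem{hgf}
J.~M. Hendrickx, B.~Gerencs\'er, and B.~Fidan, ``Trajectory convergence from coordinate-wise decrease of quadratic energy functions, and applications to platoons,'' arXiv:1903.00290, 2019.

\bibitem{kc}
I.~Karafyllis and A.~Chaillet, ``Lyapunov conditions for uniform asymptotic output stability and a relaxation of Barb\u{a}lat's lemma,'' arXiv:2012.07607, 2020.

\bibitem{rudin}
W.~Rudin, {\em Real and Complex Analysis}, 3rd ed. McGraw-Hill, 1987.

\end{thebibliography}
\end{document}
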